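# A Short Proof of Feasibility for Fairness-Aware Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the feasibility theorem of Geyik, Ambler, and Kenthapadi. It states that the re-ranking algorithms DetGreedy, DetCons, and DetRelaxed meet every minimum representation requirement when the protected attribute has at most three values, and that DetGreedy can fail with four or more. The positive part reduces to one observation: three numbers that exceed −1 and sum to 1 cannot include two that are at least 1. A single induction then gives both the minimum and the maximum requirements, with no fractional parts and no separate cases. We also verify the feasibility of DetConstSort and determine how far DetGreedy can fall short for any number of values.

## 1 Introduction

A system that ranks people may be asked to give each group its share of every prefix of the ranking. Geyik, Ambler, and Kenthapadi [7] proposed four algorithms for this task and deployed one, DetGreedy, in LinkedIn Talent Search. Their main theorem supports that deployment: with at most three groups, their three greedy algorithms never leave a group below its share, rounded down. Their proof determines the exact counts just before a first failure, and then derives a contradiction separately for two and for three groups.

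In this paper, we show that the exact counts are not needed. Our contributions are:

- A proof of the full theorem (Theorem 3.3), consisting of a one-paragraph induction and one example. It relies on no outside result.
- For completeness, a proof of the other theorem of [7], on DetConstSort (Theorem 3.4), with a correction to an index in its pseudocode.
- A tight bound on the shortfall of the greedy algorithms for any number of groups (Theorem 3.5). The main proof does not use this supplement.

We set up notation in §2 and state the algorithms and theorems in §3. We compare the proofs in §4, discuss related work in §5, and conclude in §6. The main proof is in §A.1.

## 2 Measuring Representation

We begin with the idea of the proof and then define the two quantities it uses.

### 2.1 Intuition

Give each attribute value an account, initially zero. At each position, every account is credited with its desired proportion, and the value that receives the position pays one unit. Just before the payment, the accounts sum to 1. If there are three accounts and all exceed −1, at most one of them can have reached 1. One payment is therefore enough to keep them all below 1.

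### 2.2 Lags and Claims

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $A=\{a_1,\dots,a_l\}$ | Attribute values; each candidate has exactly one |
| $p_i$ | Desired proportion of $a_i$, with $p_i\ge0$ and $\sum_i p_i=1$ |
| $c_i(k)$ | Number of candidates with value $a_i$ in the top $k$, with $c_i(0)=0$ |

**Definition 2.1.** The *lag* of $a_i$ after position $k$ and its *claim* on position $k$ are, respectively,
$$x_i(k)=kp_i-c_i(k),\qquad y_i(k)=kp_i-c_i(k-1)=x_i(k-1)+p_i .$$

The claims sum to $k-(k-1)=1$. The new lags are obtained from the claims by subtracting 1 from the claim of the chosen value.

## 3 Ranking Algorithms and Their Feasibility

We next express the requirements and algorithms of [7] in these terms. As in [7], each value is assumed to have enough candidates. For an integer $c$ and a real number $z$,
$$c<\lfloor z\rfloor\iff z-c\ge1,\qquad c<\lceil z\rceil\iff z-c>0. \tag{1}$$

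### 3.1 Desired Properties

The minimum and maximum representation requirements are
$$\lfloor kp_i\rfloor\le c_i(k)\le\lceil kp_i\rceil .$$
By (1), they say that $x_i(k)<1$ and $x_i(k)>-1$, respectively.

**Definition 3.1** ([7]). An algorithm is *feasible* if, on every input, its ranking meets the minimum requirement for every value at every position.

### 3.2 The Greedy Algorithms (DetGreedy, DetCons, DetRelaxed)

These algorithms fill the positions in order. At position $k$ they choose a value and place its best remaining candidate. The choice uses two sets, which we rewrite using (1):
$$\begin{aligned}
\text{belowMin}&=\{a_i: c_i(k-1)<\lfloor kp_i\rfloor\}=\{a_i:y_i(k)\ge1\},\\
\text{belowMax}&=\{a_i:\lfloor kp_i\rfloor\le c_i(k-1)<\lceil kp_i\rceil\}=\{a_i:0<y_i(k)<1\}.
\end{aligned}$$
The sets cannot both be empty, because the claims sum to 1. If belowMin is nonempty, all three algorithms take the member whose next candidate scores highest. Otherwise they take a member of belowMax:

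- **DetGreedy** takes the one whose next candidate scores highest.
- **DetCons** minimizes $\lceil kp_i\rceil/p_i$.
- **DetRelaxed** minimizes $\big\lceil\lceil kp_i\rceil/p_i\big\rceil$ and breaks ties by score.

Any remaining ties may be broken arbitrarily. All three algorithms thus have the following property.

**Definition 3.2.** An algorithm is *guarded* if it always chooses a value with a positive claim, and chooses a value with claim at least 1 whenever there is one.

**Theorem 3.3** (main theorem of [7]). *If $|A|\le3$, then DetGreedy, DetCons, and DetRelaxed are feasible, as is every other guarded algorithm. For each $|A|\ge4$, DetGreedy is not feasible.*

The proof appears in §A.1.

### 3.3 The Sorting Algorithm (DetConstSort)

DetConstSort runs in rounds $k=1,2,\dots$ until its list is long enough. Round $k$ considers the values with $\lfloor kp_i\rfloor>\lfloor(k-1)p_i\rfloor$, in decreasing order of their next scores. For each, it appends the next candidate and labels it $k$. That candidate is then repeatedly swapped with its predecessor, as long as the predecessor has a lower score and would land at a position no greater than its own label. Positions are numbered from 1.

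**Theorem 3.4** ([7]). *DetConstSort is feasible for every $|A|$.*

The proof appears in §A.2. Our description follows the prose of [7]. The arXiv pseudocode numbers positions from 0, so its test `maxIndices[start-1] ≥ start` should be strict. As printed, with $p=(\frac12,\frac12)$ and all candidates of $a_1$ outscoring those of $a_2$, it gives both of the first two positions to $a_1$.

### 3.4 More Than Three Values

The *shortfall* at position $k$ is $V_k=\sum_i\max\{0,\lfloor kp_i\rfloor-c_i(k)\}$.

**Theorem 3.5.** *For $l\ge2$ values, every guarded algorithm has $V_k\le\lfloor l/2\rfloor-1$ for all $k$, and DetGreedy attains this bound on some input. DetCons and DetRelaxed always have $V_k=0$.*

The proof appears in §A.3. The last assertion was left open in [7], but it is a variant of classical results on apportionment (§5).

## 4 Evaluation of the Proof

Table 2 compares §A.1 with the original argument, which is the only earlier proof of the whole theorem known to us.

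**Table 2: Steps in the two proofs**

| Step | [7, §A.2] | §A.1 |
|---|---|---|
| Proportions equal to 0 or 1 | Removed first | No special treatment |
| Number of values | 1, 2, and 3 handled separately | Handled together |
| Showing that $kp_1,kp_2$ are not integers | Needed | Not needed |
| Identifying each count as a floor or ceiling | Needed | Not needed |
| Maximum requirement | Used as a separate fact | Part of the same induction |
| Decisive estimate | A chain of relations between fractional parts | $1+1+y>1$ for $y>-1$ |

Both proofs show that two values never need the same position, and that plan is due to [7]. The saving comes from summing at the position being filled rather than the previous one. There, membership in belowMin is already the required inequality, so nothing has to be rounded and carried forward a step.

The hypothesis on the algorithm cannot be weakened if both requirements are to hold. Choosing a nonpositive claim breaks a maximum requirement, and passing over a claim of at least 1 breaks a minimum requirement. For $|A|\le3$, an algorithm therefore meets all the requirements exactly when it is guarded.

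## 5 Related Work

Ranking under prefix constraints was studied by Zehlike et al. [13] and Celis et al. [4], among others. Once scores are ignored, the requirements of §3.1 are those of house-monotone apportionment within quota. Still [11] and Balinski and Young [3] characterized such methods for any number of parties. Lags are the usual discrepancies of the chairman assignment problem [12].

The closest work to our main proof concerns the rule that always serves a *largest* claim. Harrenstein, Lackner, and Lackner [9] showed that it meets both requirements for at most three parties. Their aggregate scores are our claims, and they note that these sum to 1. Conze, Janson, and Öberg [6] recover the result by writing the two requirements as strict bounds of $\pm1$ on the discrepancy, as we do. Cembrano et al. [5] prove a three-party guarantee in an online model with several seats per step, using averages of sorted surpluses.

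The coordinates, the sum identity, and the threshold of three are thus known, and we claim none of them. Those results do not apply directly to the algorithms of [7], which need not serve a largest claim. For $p=(0.7,0.3)$, all three algorithms can give position 2 to $a_1$, although the claims are $(0.4,0.6)$. Our contribution is the short induction that covers every guarded choice, including the largest-claim rule. For four values, our counterexample has the proportions used by Gölz, Peters, and Procaccia [8] to exhibit an apportionment that cannot be extended within quota.

DetCons is essentially the quota method of Balinski and Young [2], and DetRelaxed is an earliest-deadline rule of the kind analyzed by Angel et al. [1]. Both works establish the two requirements for any number of parties. The device in §A.3 of looking back to the last position that served a late deadline is standard in scheduling. A similar argument for the quota method appears in [10, Lemma 5.1].

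## 6 Conclusion

We proved the feasibility theorem of [7] by showing that, for at most three values, a guarded choice keeps every lag in $(-1,1)$. The induction never uses the scores, or even the fact that the same distribution is credited at each position. One direction for future work is to bound the utility lost by DetCons and DetRelaxed relative to the best feasible ranking.

## A Appendix

### A.1 Proof of Theorem 3.3

*If $|A|\le3$, then DetGreedy, DetCons, and DetRelaxed are feasible, as is every other guarded algorithm. For each $|A|\ge4$, DetGreedy is not feasible.*

**Proof.** Let $|A|\le3$. We show by induction that all lags, initially 0, stay in $(-1,1)$. If this holds before position $k$, then the claims $x_i(k-1)+p_i$ lie in $(-1,2)$ and sum to 1. At most one claim is at least 1, since two such claims would need a third that is at most $-1$. The algorithm chooses that claim if it exists, so every unchosen claim lies in $(-1,1)$. The chosen claim lies in $(0,2)$, and subtracting 1 puts it in $(-1,1)$ as well. These numbers are the new lags, which completes the induction.

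Let $|A|\ge4$. Set $p_1=p_2=\frac13$ and divide the remaining third equally among the other values. Let their candidates outscore all those of $a_1$ and $a_2$. At positions 1 and 2, every claim is below 1, and at least one of $a_3,a_4$ is unused and so has a positive claim. DetGreedy therefore passes over $a_1$ and $a_2$ twice. The top three must contain both, but only one position remains. ∎

### A.2 Proof of Theorem 3.4

*DetConstSort is feasible for every $|A|$.*

**Proof.** We use the count from [7]. Since $p_i\le1$, rounds $1,\dots,k$ add exactly $\lfloor kp_i\rfloor$ candidates with value $a_i$, and hence at most $k$ candidates in total. So each candidate enters at a position no greater than its label, and swaps preserve this property. If the output has a position $k$, the same count shows that round $k$ was run. The $\lfloor kp_i\rfloor$ candidates with value $a_i$ and label at most $k$ then all lie in the top $k$. ∎

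### A.3 Proof of Theorem 3.5

*For $l\ge2$ values, every guarded algorithm has $V_k\le\lfloor l/2\rfloor-1$ for all $k$, and DetGreedy attains this bound on some input. DetCons and DetRelaxed always have $V_k=0$.*

**Proof.** The lags sum to 0. Under a guarded algorithm they all exceed $-1$, because 1 is only ever subtracted from a positive claim.

Suppose that $V_k\ge1$. Call the $m$-th placed candidate with value $a_i$ *extra* if $m>kp_i$. Some lag at $k$ is positive, so another is negative, and the top $k$ contains an extra candidate. Let $t\le k$ be the last position holding one, let $a_j$ be its value, and put
$$S=\{i: c_i(t)+1\le kp_i\}.$$
This set excludes $j$ and includes every value that contributes to $V_k$. Positions $t+1,\dots,k$ hold no extra candidates. Hence they all go to values in $S$, and $x_i(k)\ge0$ for all $i\in S$. Each of these positions changes the total lag of $S$ by $\sum_{i\in S}p_i-1\le0$. Therefore
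$$V_k\le\sum_{i\in S}x_i(k)\le\sum_{i\in S}x_i(t)=-\sum_{i\notin S}x_i(t). \tag{2}$$

Since $c_j(t)>kp_j\ge tp_j$, the claim chosen at $t$ was below 1, so all claims at $t$ were below 1. In particular, $x_i(t)=y_i(t)<1$ for $i\in S$. Now (2) gives both $V_k<|S|$ and $V_k<l-|S|$, which proves the bound.

By (2), some $i\in S$ has $y_i(t)>0$. Both $a_i$ and $a_j$ were thus in belowMax at position $t$, and
$$\frac{\lceil tp_i\rceil}{p_i}=\frac{c_i(t)+1}{p_i}\le k<\frac{c_j(t)}{p_j}=\frac{\lceil tp_j\rceil}{p_j}.$$
As $k$ is an integer, the strict inequality between the two ends survives rounding up. Neither DetCons nor DetRelaxed could have chosen $a_j$, so $V_k=0$ for these algorithms.

For tightness, let $h=\lfloor l/2\rfloor$. Give $h$ values proportion $1/(h+1)$ each. Divide the remaining $1/(h+1)$ equally among the other $l-h\ge h$ values, and give their candidates the higher scores. At each of the first $h$ positions, all claims are below 1 and some higher-scoring value is unused, so DetGreedy chooses a higher-scoring value. Each of the first $h$ values then needs position $h+1$, so $V_{h+1}=h-1$. ∎
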